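# UNIQUE SOLVABILITY OF SYMMETRIC SCHUR COMPLEMENT EQUATIONS WITH INNER KRYLOV ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block variable-step preconditioner of Axelsson and Vassilevski contains a Schur complement equation in which the inverse of the leading block is replaced by an inner iteration. We ask whether this nonlinear equation has exactly one solution. The matrices are symmetric with a positive definite leading block, and the arithmetic is exact. The inner iteration takes a fixed number $m$ of steps from zero, on a system with preconditioned condition number at most $\kappa$.

For $m\ge2$ conjugate gradient steps we find necessary and sufficient conditions for uniqueness throughout the algebraic classes of two-level problems and of saddle point problems. For the latter class the condition is $(\kappa-1)^m\le1$ for even $m$ and $(\kappa-1)^m\le4$ for odd $m$. If $\kappa>2$, uniqueness fails in both classes once $m$ is large.

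For each class we then construct a Krylov method that gives a unique solution and meets a tolerance $\varepsilon\le\frac12$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps. In the two-level case the method and its cost depend on the strengthened Cauchy constant. The methods use $\kappa$, but no bounds for the eigenvalues.

We also consider all methods that see only the inner products of their own Krylov vectors. For $\kappa\ge2$, the best Lipschitz constant of their residual mappings decreases at exactly the steepest descent rate $(\kappa-1)/(\kappa+1)$.

**Key words.** variable-step preconditioning, inner iterations, Schur complement, monotone mapping, two-level method, saddle point problems

**AMS subject classifications.** 65F10, 65F08, 47H05

**1. Introduction.** Let a linear system be given with the real symmetric matrix

$$A=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{bmatrix},$$

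where $A_{11}$ is positive definite and $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$ is definite. The preconditioner of Axelsson and Vassilevski [1] replaces $A_{11}^{-1}$ by a mapping $B_{11}[\cdot]$ defined by inner iterations. Applied to a vector $(v_1,v_2)$, it first computes $w=v_2-A_{21}B_{11}[v_1]$. It then iterates on $x$ until the residual of

$$\tilde S[x]:=A_{22}x-A_{21}B_{11}[A_{12}x]=w\tag{1.1}$$

is small; this is test (3.5b) in Algorithm 4′ of [1]. Finally it returns $(B_{11}[v_1]-B_{11}[A_{12}x],\,x)$.

Conjugate gradient (CG) inner iterations are recommended in [1] because they need no eigenvalue estimates. They make (1.1) nonlinear. One expects that sufficiently many inner steps will make $\tilde S$ invertible, as $S$ is. We ask whether this is so and, if it is not, whether another inner iteration without eigenvalue estimates can achieve it at the same order of cost.

Let $M$ be a symmetric positive definite preconditioner for $A_{11}$. The matrix $T=A_{11}M^{-1}$ is selfadjoint and positive definite in the inner product $(u,v)_0=u^tA_{11}^{-1}v$. We assume that $\operatorname{cond}(T)=\lambda_{\max}/\lambda_{\min}\le\kappa$, where $\kappa>1$. After $m$ Krylov steps from zero, the residual is

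$$R[v]=v-A_{11}B_{11}[v]=p(T)v,\qquad \deg p\le m,\quad p(0)=1.$$

An *$m$-step Krylov rule* is any prescription that selects $p$ from the numbers $(T^jv,v)_0$, $1\le j\le2m$, which are available after $m$ steps. A rule may be designed for a given $\kappa$, but it is not told where the spectrum lies. CG is the rule that minimizes $\|R[v]\|_0$.

The usual requirement on an inner iteration is

$$\|R[v]\|_0\le\varepsilon\|v\|_0,\quad\text{all }v.\tag{1.2}$$

Estimates of this type, which concern one vector at a time, underlie the analyses of Bramble, Pasciak, and Vassilev [2]; Golub and Ye [4]; Notay [11]; Simoncini and Szyld [12]; Knyazev and Lashuk [8]; and Güttel and Nyman [7]. They do not decide whether $\tilde S$ is invertible. The nonlinearity can be avoided by a stationary inner method, as in formula (4.9) of [1], or by Chebyshev iteration when eigenvalue bounds are known, as in Wathen and Rees [13].

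Eicke, Louis, and Plato [3] showed that CG can be discontinuous for ill-posed problems. The closest earlier work is that of Gratton, Titley-Peloquin, Toint, and Tshimanga Ilunga [5], who computed the Jacobian of the CG iterate and bounded its norm. We have not found the present question in the literature.

We shall work with the following two-point estimates, required for all $u,v$, with nonnegative constants:

(i) $(R[u]-R[v],u-v)_0\ge-\alpha\|u-v\|_0^2$;

(ii) $(R[u]-R[v],u-v)_0\le\beta\|u-v\|_0^2$;

(iii) $\|R[u]-R[v]\|_0\le\ell\|u-v\|_0$.

In § 2 we find the best constants in (i) and (ii) for CG. In § 3 we construct two rules that satisfy (1.2) in $O(\sqrt\kappa\log(1/\varepsilon))$ steps, one with $\ell<1$ and one with any fixed $\alpha>0$. In § 4 we show that, for $\kappa\ge2$, $\varepsilon\le\frac12$, and $\ell\le1$, the least number of steps with which a Krylov rule can guarantee (1.2) and (iii) has the order

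$$\sqrt\kappa\,\log(1/\varepsilon)+\kappa\operatorname{arcosh}(1/\ell).\tag{1.3}$$

In § 5 these results are applied to (1.1), for the two-level and saddle point problems of [1] in the symmetric case.

In §§ 2–4 the subscript $0$ is omitted. Examples use a diagonal $T$ and the Euclidean inner product, which corresponds to $A_{11}=I$, $M=T^{-1}$.

**2. Two-point estimates for the conjugate gradient mapping.** In this section $R$ is the residual mapping of $m\ge2$ CG steps, and

$$L=(\kappa-1)^m.$$

For positive nodes $x_0<\dots<x_m$, put $\pi_i=\prod_{j\ne i}(1-x_i/x_j)$. The sign of $\pi_i$ is $(-1)^i$, and Lagrange interpolation gives

$$f(0)=\sum_{i=0}^m f(x_i)/\pi_i,\qquad\deg f\le m.\tag{2.1}$$

These numbers are familiar from the study of worst-case residuals; see Greenbaum [6] and Liesen and Tichý [9].

LEMMA 2.1. *Let $x_m\le\kappa x_0$. Then*

(a) $\sum_{i\text{ even}}|\pi_i|<L$ *and* $\sum_{i\text{ odd}}|\pi_i|<L$;

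(b) $|\pi_i|<L/4$ *for* $0<i<m$, *and* $\pi_0<L/\kappa^m$.

*Proof.* Scale so that $x_0=1$. Since $m\ge2$, we have $|\pi_i|<\prod_{j\ne i}|x_i-x_j|$, and each factor is at most $\kappa-1$.

For (a), retain the distance from $x_i$ to one neighbor and bound the other factors by $\kappa-1$. Indices of equal parity use different gaps, and the gaps add up to at most $\kappa-1$.

For (b), retain the distances to both neighbors, whose product is at most $(\kappa-1)^2/4$. Finally, $\pi_0=\prod_{j\ge1}(1-1/x_j)<(1-1/\kappa)^m$. □

If $T$ has at most $m$ distinct eigenvalues, then $R=0$. Assume that it has more, and call $v$ *generic* if it has a nonzero component in every eigenspace. Let $\Pi$ be the largest of the sums in Lemma 2.1(a), over all sets of $m+1$ distinct eigenvalues. Then $\Pi<L$.

LEMMA 2.2. *Let $v$ be generic, let $p$ be its CG polynomial, and let $K=\operatorname{span}\{Tv,\dots,T^mv\}$.*

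(a) *For each eigenvalue $\lambda$, the value $p(\lambda)$ lies between $0$ and a number $\pi_i$ formed from $m+1$ distinct eigenvalues.*

(b) $|(p(T)y,y)|\le\frac14\Pi\|y\|^2$ *for all* $y\in K$.

*Proof.* Let $\mu(\lambda)$ be the squared norm of the component of $v$ belonging to $\lambda$. Since $p(T)v\perp K$, the weights $\nu=\mu$ solve

$$\sum_\lambda\nu(\lambda)p(\lambda)\lambda^k=0,\qquad k=1,\dots,m.$$

Keep $p$ fixed. The nonnegative solutions $\nu$ form a pointed polyhedral cone, so $\mu$ is a finite sum of extreme elements. Any $m$ or fewer nonzero columns of this system are linearly independent. Hence an extreme element is supported either on one zero of $p$, or on $m+1$ eigenvalues $x_0<\dots<x_m$ at which $p\ne0$.

In the second case, (2.1) shows that $\nu(x_i)p(x_i)=c/\pi_i$ for some $c\ne0$. The numbers

$$t_i=p(x_i)/\pi_i=\nu(x_i)p(x_i)^2/c$$

have a common sign, and by (2.1) their sum is $p(0)=1$. Thus $c>0$ and $0<t_i<1$. Every eigenvalue lies in one of the supports, so (a) follows.

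Write $y=h(T)v$ with $\deg h\le m$ and $h(0)=0$. For an extreme element of the second kind, put $z_i=\nu(x_i)^{1/2}h(x_i)$. The vector $z$ is orthogonal to the unit vector with entries $(\nu(x_i)/c)^{1/2}p(x_i)=\pm t_i^{1/2}$. Therefore $z_i^2\le(1-t_i)|z|^2$, and

$$|p(x_i)|z_i^2\le t_i(1-t_i)|\pi_i|\,|z|^2\le\tfrac14|\pi_i|\,|z|^2.$$

Summing the positive and the negative terms separately gives $|\sum_i p(x_i)z_i^2|\le\frac14\Pi|z|^2$. Elements of the first kind contribute nothing to $(p(T)y,y)$. Addition over all elements proves (b). □

The mapping $R$ is smooth wherever $Tv,\dots,T^mv$ are independent. At any other $v$ we have $p(T)v=0$ for some admissible $p$, so $\|R[u]\|\le\|p(T)(u-v)\|$. Hence $R$ is continuous everywhere.

At a generic $v$ we have $R'd=p(T)d+h(T)v$, where $h$ is the variation of $p$, so that $h(T)v\in K$. Differentiation of $(p(T)v,T^kv)=0$ gives $h(T)v+2p(T)d\perp K$. With $P$ the orthogonal projector onto $K$, it follows that

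$$R'=(I-2P)\,p(T).\tag{2.2}$$

This is the Jacobian formula of [5] in our notation. With $y=Pd$ and $z=d-y$, it yields

$$(R'd,d)=(p(T)z,z)-(p(T)y,y).\tag{2.3}$$

*Example* 2.1. Let $T=\operatorname{diag}(x_0,\dots,x_m)$, let $r$ be a unit vector with nonzero entries, and put $v_i=1/(\pi_ir_i)$. Let $p$ be the polynomial of degree at most $m$ with $p(x_i)=\pi_ir_i^2$. Then $p(T)v=r$. By (2.1) we also have $p(0)=1$, $(r,v)=1$, and $r\perp K$. Hence

$$R[v]=r,\qquad R'=(2rr^t-I)\operatorname{diag}(\pi_ir_i^2).$$

Fix $r$, $x_0=1$, and $x_m=\kappa$, and let $x_1,\dots,x_{m-1}\to1$. Then $\pi_m\to(-1)^mL$, while the other $\pi_i$ tend to zero. With $\theta=r_m^2$,

$$R'\to W=(-1)^mL\theta\,f e_m^t,\qquad f=(2rr^t-I)e_m.$$

Here $f$ is a unit vector with $(f,e_m)=2\theta-1$. The nonzero eigenvalues of $\frac12(W+W^t)$ are therefore

$$(-1)^mL\theta^2\quad\text{and}\quad(-1)^{m+1}L\theta(1-\theta),\qquad0<\theta<1.\tag{2.4}$$

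In this limit $\|v\|\to\infty$, whereas $R'v=r$ and $(R')^tv=(2p(T)-I)r$ remain bounded. Thus every limit point $\bar v$ of $v/\|v\|$ satisfies

$$W\bar v=W^t\bar v=0.\tag{2.5}$$

THEOREM 2.1. *Let $m\ge2$ and $\operatorname{cond}(T)\le\kappa$. The CG mapping satisfies* (i)–(iii) *with constants, depending on $T$, such that $\ell<L$ and*

$$\alpha<L/4,\quad\beta<L\qquad(m\text{ even}),$$

$$\alpha<L,\quad\beta<L\max\{\tfrac14,\kappa^{-m}\}\qquad(m\text{ odd}).$$

*None of these bounds can be lowered for the class of all such $T$.*

*Proof.* By Lemmata 2.1 and 2.2(a), the values of $p$ on the spectrum lie in a compact interval independent of the generic vector $v$. This interval is contained in $(-L/4,L)$ for even $m$, and in $(-L,L\max\{\frac14,\kappa^{-m}\})$ for odd $m$. Lemma 2.2(b), (2.2), and (2.3) now give the stated bounds for $R'$.

A segment with a generic endpoint contains only finitely many nongeneric points. Integration along it proves (i)–(iii), and continuity extends them to all pairs.

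Sharpness of $L$ and $L/4$ follows from (2.4), with $\theta\to1$ and $\theta=\frac12$. For $L/\kappa^m$, let $x_1,\dots,x_{m-1}\to\kappa$ in Example 2.1. Then $\pi_0\to L/\kappa^m$, the other $\pi_i$ tend to zero, and the same calculation applies with $e_0$ in place of $e_m$. □

**3. Two inner iterations and verification of the two-point estimates.** Call a polynomial $\phi$ *unimodal* if $\phi(0)=1$, $\phi(1)\ge0$, and $\phi$ is nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$. Products of unimodal polynomials are unimodal. The first method minimizes the same functional as CG, over a smaller set.

ALGORITHM 1. Let $\phi$ be unimodal, of degree at most $m$.

(1) Among all convex combinations $p$ of the polynomials $\lambda\mapsto\phi(s\lambda)$, $s>0$, find one that minimizes $\|p(T)v\|^2-\|v\|^2$.

(2) Put $R[v]=p(T)v$.

The functional in step (1) involves only $(T^jv,v)$, $1\le j\le2m$, so this is a Krylov rule. The minimization is a convex problem in the $m$ coefficients of $p$.

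THEOREM 3.1. *If $\operatorname{cond}(T)\le\kappa$, the minimum in Algorithm* 1 *is attained and $R[v]$ is unique. Moreover,* (1.2) *and* (iii) *hold with*

$$\varepsilon=\phi(\kappa),\qquad\ell=\max\{\phi(1/\kappa),\phi(\kappa)\}.$$

*Proof.* Let $\mathcal I=[1/\lambda_{\max},1/\lambda_{\min}]$. By unimodality, replacing $s$ by the nearest point of $\mathcal I$ does not increase the nonnegative number $\phi(s\lambda)$, for any eigenvalue $\lambda$. Hence it suffices to minimize $\|Qv\|$ over the compact convex set

$$\mathcal Q=\operatorname{conv}\{\phi(sT):s\in\mathcal I\}.$$

The minimum is thus attained. A convex set has at most one shortest vector, so $R[v]$ is unique and equals $Q_vv$ for some $Q_v\in\mathcal Q$. Comparison with $s=1/\lambda_{\min}$ proves (1.2).

The members of $\mathcal Q$ are selfadjoint and commute. Their norms are at most $\ell$, because $s\lambda\in[1/\kappa,\kappa]$ for $s\in\mathcal I$. Minimality over a convex set gives

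$$\|Q_uu\|^2\le(Q_uu,Q_vu),\qquad\|Q_vv\|^2\le(Q_vv,Q_uv).$$

Adding these inequalities and subtracting $2(Q_uu,Q_vv)$, we obtain

$$\|R[u]-R[v]\|^2\le(Q_uQ_v(u-v),u-v)\le\ell^2\|u-v\|^2.\qquad\square$$

Every nonzero real polynomial $k$ generates a unimodal polynomial,

$$\phi(\lambda)=\frac1Z\int_1^\lambda(x-1)k(x)^2\,dx,\qquad Z=\int_0^1(1-x)k(x)^2\,dx.\tag{3.1}$$

We first take for $k^2$ a kernel of Jackson's type.

LEMMA 3.1. *Let $n\ge2\sqrt\kappa$ be an odd integer. There are polynomials $\phi$ and $\psi$ of degree at most $3n$ such that*

(a) *$\phi$ is unimodal, $\phi(\kappa)\le\frac1{10}$, and $\phi(1/\kappa)\le1-\frac29\min\{1,n^2/\kappa^2\}$;*

(b) *$\psi$ is strictly decreasing on the real line, $\psi(0)=1$, $\psi(1)\le\frac1{10}$, and $\psi(\kappa)=0$.*

*Proof.* Put $\sigma=\kappa/n^2\le\frac14$. With $x=\kappa\sin^2\vartheta$, the function

$$D(x)=\frac{\sin n\vartheta}{n\sin\vartheta}=\frac1n\sum_{|j|\le(n-1)/2}\cos2j\vartheta$$

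is a polynomial in $x$ of degree $(n-1)/2$. On $(0,\kappa]$ it satisfies $D^2\le\min\{1,\sigma/x\}$.

From $\cos2j\vartheta\ge1-2j^2\sin^2\vartheta$ we get $D\ge1-x/(6\sigma)$. Hence $D^6\ge1-x/\sigma$ on $[0,\sigma]$, and

$$\int_0^y(1-x)D^6\,dx\ge\int_0^y(1-x/y)^2\,dx=y/3,\qquad0<y\le\sigma.\tag{3.2}$$

Take $k=D^3$ in (3.1). The bounds above give $\sigma/3\le Z\le3\sigma/2$, and so

$$\phi(\kappa)\le\frac3\sigma\int_1^\infty(x-1)\frac{\sigma^3}{x^3}\,dx=\frac32\sigma^2<\frac1{10}.$$

The bound for $\phi(1/\kappa)$ follows from (3.2) with $y=\min\{\sigma,1/\kappa\}$.

For (b), take $\psi(\lambda)=\int_\lambda^\kappa D^6dx\big/\int_0^\kappa D^6dx$. Then $\psi(1)\le(\sigma^3/2)/(\sigma/3)<\frac1{10}$. □

Choosing the least admissible $n$ and raising $\phi$ to the power $\lceil\log_{10}(1/\varepsilon)\rceil$ gives the next statement.

COROLLARY 3.1. *Let $0<\varepsilon\le\frac12$. With $m=O(\sqrt\kappa\log(1/\varepsilon))$ steps, Algorithm* 1 *satisfies* (1.2), *and* (i)–(iii) *with $\alpha=\beta=\ell<1$, for all $T$ with $\operatorname{cond}(T)\le\kappa$.*

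For two-level problems we need a small $\alpha$. The second method achieves this by averaging over logarithmically distributed stopping levels.

ALGORITHM 2. Given $0<\varepsilon\le\frac12$ and $J\ge1$, put $\tau_1=\varepsilon^2/2$ and $\tau_0=e^{-J}\tau_1$. Let $\psi$ now denote the least odd power of the polynomial in Lemma 3.1(b), with the least admissible $n$, for which $\psi(1)\le\tau_0$. Let $R_1$ be the mapping of Corollary 3.1 with tolerance $(\tau_0/200)^{1/2}$. Put $R[0]=0$, and for $v\ne0$ proceed as follows.

(1) Compute $N=\|v\|^2-\|R_1[v]\|^2$.

(2) Form the polynomial $E(s)=1-(v-\psi(sT)v,v)/N$, and define $s(\tau)$ by $E(s(\tau))=\tau$.

(3) Put $\displaystyle R[v]=\frac1J\int_{\tau_0}^{\tau_1}\psi(s(\tau)T)v\,\frac{d\tau}\tau$.

Both $N$ and $E$ are determined by the numbers $(T^jv,v)$ with $j\ge1$. This is therefore a Krylov rule, with $m=O(\sqrt\kappa\log(1/\tau_0))$.

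Let $\operatorname{cond}(T)\le\kappa$ and write $\eta=\|R_1[v]\|^2$, so that

$$N=\|v\|^2-\eta,\qquad NE(s)=(\psi(sT)v,v)-\eta.\tag{3.3}$$

The function $E$ is strictly decreasing, $E(0)=1$, and $E(1/\lambda_{\min})\le\tau_0$. Hence $s_1=s(\tau_1)$ and $s_0=s(\tau_0)$ satisfy $0<s_1<s_0\le1/\lambda_{\min}$, and $0\le\psi(sT)\le I$ for $0\le s\le s_0$. For $s_1\le s\le s_0$ it follows that

$$\|\psi(sT)v\|^2\le(\psi(sT)v,v)\le N\tau_1+\eta\le\varepsilon^2\|v\|^2.$$

This proves (1.2).

To verify (i), let $\chi(\tau)$ be $J^{-1}\log(\tau/\tau_0)$ on $[\tau_0,\tau_1]$, extended by $0$ to the left and by $1$ to the right. A change in the order of integration gives

$$R[v]=v+\int_0^{1/\lambda_{\min}}\chi(E(s))\,\partial_s\psi(sT)v\,ds.\tag{3.4}$$

Since $\chi$ and $R_1$ are Lipschitz continuous, $R$ is Lipschitz continuous near the unit sphere. It is homogeneous, so it is Lipschitz continuous everywhere.

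Consider a line with unit direction $d$. At almost every point $v$ of the line, $\eta$ has a derivative $2\zeta$ in the direction $d$. As $R_1$ is nonexpansive, $|\zeta|\le\sqrt\eta$. At such a point we may assume, by homogeneity, that $N=1$. Then $\eta\le\tau_0/100$. Put

$$G(s)=(\psi(sT)v,d)-\zeta,\qquad G_0=G(0),\qquad H(s)=(\psi(sT)d,d).$$

By (3.3), the derivative of $E(s)$ in the direction $d$ is $2(G-G_0E)$. We may differentiate (3.4) under the integral, because $E(s)$ is a corner of $\chi$ only for $s=s_0$ and $s=s_1$. The derivative $\Delta$ of $(R[\cdot],d)$ in the direction $d$ thus satisfies

$$\begin{aligned}J\Delta&=\int_{s_1}^{s_0}\Big(H\,\frac{-E'}E+\frac{2GG'}E-2G_0G'\Big)ds\\&=\int_{s_1}^{s_0}\Big(H-\frac{G^2}E\Big)\frac{-E'}E\,ds+\Big[\frac{G^2}E-2G_0G\Big]_{s_1}^{s_0}.\end{aligned}\tag{3.5}$$

The integration by parts is the one used to prove Hardy's inequality.

On $[0,s_0]$ we have $0\le H\le1$ and $E\ge\tau_0$. The Cauchy inequality gives

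$$|G|\le\sqrt{H(E+\eta)}+\sqrt\eta\le\sqrt{HE}+2\sqrt\eta,$$

and therefore

$$G^2/E\le H+0.44\sqrt{\tau_0/E}\le1.44.$$

So the last integral in (3.5) is at least $-0.88$, and $|G_0|\le1.2$. The expression in brackets equals $(G/\sqrt E-G_0\sqrt E)^2-G_0^2E$. Since $\tau_0<\tau_1\le\frac18$, its increment is at least $-1.44(1+\sqrt{\tau_1})^2>-2.7$. Hence $\Delta\ge-4/J$, and integration along the line proves the next theorem.

THEOREM 3.2. *Algorithm* 2 *takes $O(\sqrt\kappa\,(\log(1/\varepsilon)+J))$ steps. For every $T$ with $\operatorname{cond}(T)\le\kappa$, its residual mapping is Lipschitz continuous and satisfies* (1.2) *and* (i) *with $\alpha=4/J$.*

**4. Lower bounds for arbitrary Krylov rules.** As is usual in information-based complexity (see Nemirovsky [10]), we construct inputs that a rule cannot distinguish.

LEMMA 4.1. *Let $x_0,\dots,x_{2m}$ be distinct and positive. Let $p$ be the polynomial that an $m$-step rule selects for the matrix $\operatorname{diag}(x_0,\dots,x_{2m})$ and the vector $(1,\dots,1)$. Then for every $\lambda>0$ and $T=\operatorname{diag}(x_0,\dots,x_{2m},\lambda)$ there are vectors $v_+\ne v_-$ with*

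$$R[v_+]-R[v_-]=p(\lambda)(v_+-v_-).$$

*Proof.* Let $l_i$ be the Lagrange basis polynomials for the nodes $x_i$. For small $\delta>0$, let $v_\pm$ have the entries $(1-\delta^2l_i(\lambda))^{1/2}$, followed by $\pm\delta$. Then $(T^jv_\pm,v_\pm)=\sum_ix_i^j$ for $j\le2m$. Hence the rule selects $p$ for both vectors. □

THEOREM 4.1. *Let $\kappa\ge2$, and require* (1.2) *and* (iii) *for all $T$, of any order, with $\operatorname{cond}(T)\le\kappa$.*

(a) *Every $m$-step Krylov rule has*

$$\varepsilon\ge1\Big/\cosh\Big(m\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big),\qquad\ell\ge1\Big/\cosh\Big(m\log\frac{\kappa+1}{\kappa-1}\Big).$$

(b) *For $0<\varepsilon\le\frac12$ and $0<\ell\le1$, the least possible $m$ lies between two absolute positive multiples of* (1.3).

(c) *There is a sequence of $m$-step rules with $\ell_m^{1/m}\to(\kappa-1)/(\kappa+1)$. There is another with $\varepsilon_m^{1/m}\to(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\ell_m<1$ for large $m$.*

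*Proof.* (a) No rule has a smaller residual than CG. The first inequality is therefore the known fact [6] that, for each $m$, CG attains the Chebyshev bound for some vector when the eigenvalues are the $m+1$ Chebyshev extreme points of $[1,\kappa]$.

For the second, apply Lemma 4.1 with nodes in $[1,1+h]$, where $h>0$ is small. Every $\lambda\in[(1+h)/\kappa,\kappa]$ gives $\operatorname{cond}(T)\le\kappa$, so $|p|\le\ell$ on this interval. The ratio of its endpoints tends to $\kappa^2$ as $h\to0$. The extremal property of the Chebyshev polynomials gives the inequality.

(b) For $\kappa\ge2$ the two logarithms in (a) are at most $3/\sqrt\kappa$ and $3/\kappa$. This proves the lower bound.

For the upper bound, put $\omega=\operatorname{arcosh}(1/\ell)$, so that $\ell\ge\max\{1-\omega^2/2,e^{-\omega}\}$. If $\omega\le\frac23$, take $\phi$ from Lemma 3.1(a) with the least odd $n\ge\max\{2\sqrt\kappa,3\omega\kappa/2\}$. If $\omega>\frac23$, take the least odd $n\ge2\kappa$ and raise $\phi$ to the power $\lceil4\omega\rceil$, noting that $\frac79<e^{-1/4}$.

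In both cases we obtain a unimodal polynomial of degree $O(\sqrt\kappa+\omega\kappa)$ whose values at $1/\kappa$ and $\kappa$ are at most $\ell$. Multiply it by the polynomial of Corollary 3.1 and apply Theorem 3.1.

(c) In (3.1), let $k$ be the Chebyshev polynomial of degree $\lfloor m/2\rfloor-1$ for $[a,\kappa]$, where $a=1/\kappa$ or $a=1$. On that interval $|k|\le1$, so $\phi\le\kappa^2/Z$ there. Since $|k|$ is nonincreasing on $[0,a]$, we have $Z\ge y(1-y)k(y)^2$ for $0<y<a$. Letting $m\to\infty$ and then $y\to0$ gives

$$\limsup_{m\to\infty}Z^{-1/m}\le\frac{\sqrt{\kappa/a}-1}{\sqrt{\kappa/a}+1}.$$

Also $\phi(1/\kappa)<1$ in both cases. Theorem 3.1 and part (a) complete the proof. □

Chebyshev iteration with known eigenvalue bounds is linear and has $\ell=\varepsilon$. Thus, for a Krylov rule, not knowing where the spectrum lies costs nothing in (1.2), but it squares the condition number in (iii).

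The next result shows that a rule with $\ell\le1$ for a large $\kappa$ must be slow even on some well-conditioned matrices.

THEOREM 4.2. *Let an $m$-step Krylov rule satisfy* (1.2) *for all $T$ with $\operatorname{cond}(T)\le2$. Let $p$ be the polynomial of Lemma* 4.1 *for the $2m+1$ Chebyshev zeros in $[1,2]$. Then, for $\kappa\ge2$,*

$$\max_{[1,2]}|p|\le\varepsilon\sqrt{2m+1},\qquad\max_{[1,\kappa]}|p|\ge\frac{\exp(-6m/\sqrt{\kappa-1})}{\varepsilon\sqrt{2m+1}}.\tag{4.1}$$

*The last expression is also a lower bound for any $\ell$ valid for all $T$ with $\operatorname{cond}(T)\le\kappa$.*

*Proof.* Let $c_0,\dots,c_m$ be the Chebyshev coefficients of $p$ on $[1,2]$. The mean of $p^2$ over the nodes is $c_0^2+\frac12\sum_{j\ge1}c_j^2$, and it is at most $\varepsilon^2$. The Cauchy inequality, applied to $\sum|c_j|$, gives the first estimate.

Put $z=\frac32+\frac14(w+w^{-1})$ and $w_0=3+2\sqrt2$. The circle $|w|=1$ is mapped onto $[1,2]$, the point $-w_0$ to $0$, and the circle $|w|=w_0^2$ into the disc $|z-1|\le9$. Since $p(0)=1$, Hadamard's three-circle theorem gives

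$$1\le\max_{[1,2]}|p|\cdot\max_{|z-1|\le9}|p(z)|.$$

Bernstein's inequality for the interval $[1,\kappa]$ states that $|p(z)|\le e^{mg}\max_{[1,\kappa]}|p|$, where $g\ge0$ and

$$\cosh g=\frac{|z-1|+|z-\kappa|}{\kappa-1}.$$

On the disc, $\cosh g\le1+18/(\kappa-1)$, so $g\le6/\sqrt{\kappa-1}$. This proves the second estimate. The statement about $\ell$ follows from Lemma 4.1. □

**5. Applications to two-level and saddle point problems.** We return to (1.1) and consider two classes of symmetric matrices.

PROBLEM 5.1 (two-level). *The matrix $A$ is positive definite and, for a given $\gamma\in(0,1)$, satisfies the strengthened Cauchy inequality*

$$v_1^tA_{12}v_2\le\gamma\,(v_1^tA_{11}v_1)^{1/2}(v_2^tA_{22}v_2)^{1/2},\quad\text{all }v_1,v_2.$$

PROBLEM 5.2 (saddle point). *The block $A_{11}$ is positive definite, $A_{22}$ is negative semidefinite, and $S$ is negative definite.*

An *instance* consists of such a matrix, of any order, a preconditioner $M$ with $\operatorname{cond}(T)\le\kappa$, and a vector $w$. In both problems

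$$\tilde S[x]=Sx+A_{21}A_{11}^{-1}R[A_{12}x].\tag{5.1}$$

LEMMA 5.1. *Let $R$ be Lipschitz continuous. In Problem* 5.1 *assume* (i) *with $\alpha<\gamma^{-2}-1$, and in Problem* 5.2 *assume* (ii) *with $\beta<1$. Then* (1.1) *has exactly one solution, which depends Lipschitz continuously on $w$.*

*Proof.* Put $d=x-y$. By (5.1),

$$d^t(\tilde S[x]-\tilde S[y])=d^tSd+(R[A_{12}x]-R[A_{12}y],A_{12}d)_0.$$

In Problem 5.1 we have $\|A_{12}d\|_0^2\le\gamma^2d^tA_{22}d$, and hence $d^tSd\ge(\gamma^{-2}-1)\|A_{12}d\|_0^2$. In Problem 5.2 we have $-d^tSd\ge\|A_{12}d\|_0^2$. Taking the upper sign in the first case and the lower sign in the second, we find a $\delta>0$ with

$$\pm d^t(\tilde S[x]-\tilde S[y])\ge\delta\,d^td.$$

As $\tilde S$ is Lipschitz continuous, $x\mapsto x\mp\omega(\tilde S[x]-w)$ is a contraction for small $\omega>0$; this is Zarantonello's argument [14]. The last inequality also bounds the Lipschitz constant of $\tilde S^{-1}$ by $1/\delta$. □

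For counterexamples we take a matrix $U$ with orthonormal columns and put

$$A_{11}=I,\quad M=T^{-1},\quad A_{12}=U,\quad A_{22}=(1-c)I.\tag{5.2}$$

Then $\tilde S[x]=U^tR[Ux]-cx$. The choice $c=1-\gamma^{-2}$ belongs to Problem 5.1, and the choice $c=1$ to Problem 5.2.

THEOREM 5.1. *Let $B_{11}$ consist of $m\ge2$ CG steps. Then* (1.1) *has a solution in every instance of either problem. The solution is unique in every instance if and only if the corresponding condition below holds.*

| | $m$ even | $m$ odd |
|---|---|---|
| Problem 5.1 | $(\kappa-1)^m\le4(\gamma^{-2}-1)$ | $(\kappa-1)^m\le\gamma^{-2}-1$ |
| Problem 5.2 | $(\kappa-1)^m\le1$ | $(\kappa-1)^m\le4$ |

*If the condition fails, there is an instance with diagonal blocks of orders $m+1$ and $2$ that has at least three solutions.*

*Proof.* CG satisfies $(R[v],v)_0=\|R[v]\|_0^2<\|v\|_0^2$ for $v\ne0$. By (5.1), $\pm x^t\tilde S[x]>0$ for $x\ne0$, with the signs of Lemma 5.1. Since $\tilde S$ is continuous and homogeneous, $\pm x^t(\tilde S[x]-w)>0$ on a large sphere. Brouwer's theorem gives a solution.

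Sufficiency of the conditions follows from Theorem 2.1 and Lemma 5.1, since $L/\kappa^m<1$.

Suppose that the condition fails, and let $c$ be the corresponding number in (5.2). For a suitable $\theta$, one of the eigenvalues (2.4), say $\xi$, satisfies $\xi/c>1$. Let $d$ be an associated unit eigenvector. By (2.5), $d\perp\bar v$.

In Example 2.1, pass to a sequence along which $v/\|v\|\to\bar v$. Let $U$ have the first column $v/\|v\|$ and an orthonormal second column that tends to $d$. The mapping

$$\Sigma[x]=-c^{-1}\tilde S[x]=x-c^{-1}U^tR[Ux]$$

of the plane is continuous and homogeneous, and $x^t\Sigma[x]>0$ for $x\ne0$. By (2.5), its Jacobian at $(1,0)$ tends to $\operatorname{diag}(1,1-\xi/c)$. Fix a member of the sequence for which the determinant of this Jacobian is negative.

Let $\vartheta(\varphi)$ be the argument of $\Sigma[(\cos\varphi,\sin\varphi)]$, chosen continuously with $|\vartheta(\varphi)-\varphi|<\pi/2$. By homogeneity, $\vartheta'(0)$ has the sign of the determinant, so it is negative. On the other hand, $\vartheta(-\pi)<\vartheta(0)<\vartheta(\pi)$. Hence the value $\vartheta(0)$ is also taken in $(-\pi,0)$ and in $(0,\pi)$. Three distinct rays are thus mapped onto one ray, and each contains a solution of (1.1) for $w=\tilde S[(1,0)]$. □

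For example, let $\kappa=3$. The CG residual bound then decreases by a factor of about $0.27$ per step, yet uniqueness fails in Problem 5.2 for every $m\ge2$. In Problem 5.1 it fails for all large $m$, however small $\gamma$ is.

*Remark* 5.1. When uniqueness fails, no continuous mapping $C$ satisfies $\tilde S[C[w]]=w$ for all $w$. Indeed, the range of such a $C$ would be open, by invariance of domain. It would also be closed, being the set where $C[\tilde S[x]]=x$. It would therefore be the whole space, and $\tilde S$ would be injective. This does not affect the convergence theorems of [1], which accept any vector that passes the residual tests.

For the methods of § 3, we combine Lemma 5.1 with Corollary 3.1 and with Theorem 3.2. In the latter we take $J=4/(1-\gamma^2)$, so that $\alpha=1-\gamma^2<\gamma^{-2}-1$. This proves the next theorem.

THEOREM 5.2. *Let $\kappa\ge2$ and $0<\varepsilon\le\frac12$. In every instance,* (1.2) *holds and* (1.1) *has a unique solution, depending Lipschitz continuously on $w$, if $B_{11}$ is given*

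(a) *in Problem* 5.1, *by Algorithm* 2, *with $O\big(\sqrt\kappa\,[\log(1/\varepsilon)+(1-\gamma^2)^{-1}]\big)$ steps;*

(b) *in Problem* 5.2, *by Algorithm* 1, *with $O(\sqrt\kappa\log(1/\varepsilon))$ steps.*

*The implied constants are absolute.*

By Theorem 4.1(a), the tolerance alone requires order $\sqrt\kappa\log(1/\varepsilon)$ steps. Both counts therefore have optimal order, the first for fixed $\gamma$.

The polynomials in these methods depend on $\kappa$. Our last result shows that no single geometrically convergent sequence of rules can serve both problems for all $\kappa$.

THEOREM 5.3. *Let a sequence of $m$-step Krylov rules satisfy* (1.2) *with $\varepsilon=O(\rho^m)$, $0<\rho<1$, uniformly for $\operatorname{cond}(T)\le2$. Let $\gamma\in(0,1)$ and $\kappa>\max\{2,\,1+36/\log^2\rho\}$. Then for every sufficiently large $m$, some instance of Problem* 5.1 *or of Problem* 5.2 *has more than one solution.*

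*Proof.* By (4.1), $\max_{[1,2]}|p|\to0$ and $\max_{[1,\kappa]}|p|\to\infty$. For large $m$ there is therefore a $\lambda\in[1,\kappa]$ with $p(\lambda)=c$, where $c=1$ or $c=1-\gamma^{-2}$. Take $T$ and $v_\pm$ from Lemma 4.1, and take $U=I$ in (5.2). Then $\tilde S[v_+]=\tilde S[v_-]$. □

**6. Conclusion.** For a fixed number of inner CG steps, we have determined when the Schur complement equation is uniquely solvable throughout the symmetric two-level and saddle point classes. For $\kappa>2$, more accurate inner solves eventually destroy this property. It can be restored without eigenvalue bounds and at the same order of worst-case cost, given a bound for the condition number and, in the two-level case, a fixed $\gamma$. A residual mapping with a small Lipschitz constant, on the other hand, is available to a Krylov rule only at the steepest descent rate.

The counterexamples are algebraic, and we do not claim that they arise from a particular finite element mesh. The lower bounds do not cover methods that estimate the spectrum in a separate setup phase. Nonsymmetric blocks, inner iterations with a varying number of steps, and rounding errors have not been treated.
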